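# Every Switch to the Dual Costs a Logarithm: Tight Lower Bounds for the Primal-Dual Sketch

Claude

*Autonomous unpublished manuscript*

**Abstract**

The primal-dual sketch of Wang, Lee, Mahdavi, Kolar and Srebro solves large ridge regression problems by compressing the data twice, $X\to XR\to\Pi^\top XR$, and running two nested loops. Its analysis gives about $\log^2(1/\epsilon)$ iterations, whereas a single sketch needs $\log(1/\epsilon)$. In this paper, we show that no better use of these three matrices removes the second logarithm. We allow any randomized algorithm that knows $R$ and the small matrix $\Pi^\top XR$, and count only its matrix-vector products with the larger ones. For data of rank $r$ and condition number $\kappa$, and Gaussian sketches of sizes $d$ and $m$, the optimal number of products is
$$\Theta\left(\min\left\{r,\ \frac{\log\kappa}{\log(m/r)}\cdot\frac{\log(1/\epsilon)}{\log(d/r)}\right\}\right).$$
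We then show that every further alternation of primal and dual sketching costs another factor of $\log\kappa$. Finally, for arbitrary sketches with preconditioned condition numbers $\kappa_1$ and $\kappa_2$, we prove the tight bound $\Theta(\sqrt{\kappa_1\kappa_2}\,\log\kappa\,\log(1/\epsilon))$, which holds even when both sketching matrices are known.

## 1 Introduction

Iterative sketching recovers the solution of a large least-squares problem to high precision by repeatedly solving a compressed version of it. The iterative Hessian sketch (Pilanci and Wainwright, 2016) compresses the samples, and iterative dual random projection (Zhang et al., 2014) compresses the features. Each needs $O(\log(1/\epsilon))$ iterations, but each leaves one dimension of the subproblem large.

Wang et al. (2016) observed that the two methods apply the same preconditioning idea to the primal and to the dual, and they nested one inside the other. Their *primal-dual sketch* only solves problems that are small in both dimensions. The price is an inner loop of length about $\log(\kappa/\epsilon)$ in each of $\log(1/\epsilon)$ outer iterations. Similar nesting appears in the momentum method of Ozaslan et al. (2019), the multi-level preconditioners of Dereziński et al. (2024), and the primal-dual chains of Dereziński and Sidford (2025).

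One might expect the inner logarithm to be an artifact. Decentralized and affinely constrained optimization have a similar two-level structure, and their optimal complexity contains a single logarithm (Scaman et al., 2017; Salim et al., 2022). Existing lower bounds do not settle the question. Lacotte and Pilanci (2020) treat first-order methods with one sketch. The bounds of Braverman et al. (2020), Dereziński et al. (2026), Shamir (2026) and Chen et al. (2026) cover all randomized algorithms, but give the algorithm no sketch. Separated spectral scales are known to produce complexities of product form (Kelner et al., 2022), again without a sketch, and one explicitly given sketch removes that difficulty entirely.

In this paper, we prove that the inner logarithm is necessary. We first determine the complexity of the primal-dual sketch for low-rank data and Gaussian sketches, including its dependence on both sketch sizes. We then show that a chain of $L$ alternating sketches costs $(\log\kappa)^{L-1}\log(1/\epsilon)$ products. Finally, we show that for sketches of low quality the inner and outer acceleration factors must multiply, with both logarithms present. To our knowledge these are the first lower bounds for nested sketching that exceed the bounds for a single sketch.

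**Organization** Section 2 defines the model and gives the upper bound. Section 3 describes the main hard instance. Section 4 states the lower bounds, and Section 5 discusses what remains open. Proofs are in Appendix A.

**Notation** We write $\|\cdot\|$ for the Euclidean and operator norms, $P_{\mathcal V}$ for the orthogonal projector onto $\mathcal V$, and $\mathcal V\ominus\mathcal U=\mathcal V\cap\mathcal U^\perp$. The matrix $[A;B]$ stacks $A$ above $B$. A *normalized Gaussian* matrix with $k$ rows has i.i.d. $\mathcal N(0,1/k)$ entries. Logarithms are natural, and $\asymp$ hides constant factors.

## 2 Primal-Dual Sketch as a Chain of Preconditioners

Let $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$. After dividing both by $\sqrt{\lambda n}$, ridge regression becomes
$$\min_w\ \|y-Xw\|^2+\|w\|^2 .$$
Its primal and dual solutions satisfy
$$\alpha^*=y-Xw^*=(I+XX^\top)^{-1}y,\qquad w^*=X^\top\alpha^* .$$
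Throughout, $\kappa$ is an upper bound on $1+\|X\|^2$. We measure accuracy by
$$\operatorname{err}(\widehat w)=\min\big\{\|\widehat w-w^*\|,\ \|X(\widehat w-w^*)\|\big\}\big/\|y\| .$$
Both $\|w^*\|$ and $\|Xw^*\|$ are at most $\|y\|$. Our lower bounds therefore apply to the relative Euclidean error used for dual random projection, and to the relative prediction error used for the Hessian sketch.

A *chain of depth $L$* sketches features and samples alternately:
$$X_0=X,\qquad X_1=X_0S_1,\qquad X_2=S_2^\top X_1,\qquad X_3=X_2S_3,\qquad\ldots,\qquad X_L .$$
A *mirror chain* starts with the samples instead. The primal-dual sketch has $L=2$, with $S_1=R\in\mathbb R^{p\times d}$ and $S_2=\Pi\in\mathbb R^{n\times m}$.

**Definition 2.1.** A *chain algorithm* is given $y$, $S_1$ and $X_L$. It multiplies adaptively chosen vectors by $X_0,\ldots,X_{L-1}$ or their transposes, and outputs $\widehat w$. Its cost is the number of these products. Randomness and all other computation are free.

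In particular, the small problem can be solved exactly, any number of times, at no cost. The methods IPDS and Acc-IPDS (Algorithms 6 and 7 of Wang et al., 2016) are chain algorithms. They make $O(1)$ products per small subproblem, so a lower bound on products also bounds their number of subproblems.

For odd $j$ put $K_j=I+X_{j-1}X_{j-1}^\top$ and $\widetilde K_j=I+X_jX_j^\top$. For even $j$ put $K_j=I+X_{j-1}^\top X_{j-1}$ and $\widetilde K_j=I+X_j^\top X_j$. In a mirror chain the parities are exchanged. Link $j$ has *quality* $\kappa_j>1$ if the eigenvalues of $\widetilde K_j^{-1}K_j$ lie in a known interval $[a_j,\kappa_ja_j]$. We write $\rho_j=(\sqrt{\kappa_j}-1)/(\sqrt{\kappa_j}+1)$.

The following upper bound is the standard recursive preconditioning argument (compare Dereziński and Sidford, 2025). We include it to establish tightness.

**Proposition 2.2.** *Suppose the links have qualities $\kappa_1,\ldots,\kappa_L$, and $1+\|X_j\|^2\le\bar\kappa$ for all $j$. Then a chain algorithm attains $\operatorname{err}\le\epsilon$ at cost*
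$$O_L\left(\left\lceil\frac{\log(2/\epsilon)}{\log(1/\rho_1)}\right\rceil\prod_{j=2}^L\left\lceil\frac{\log(4\bar\kappa/\rho_{j-1})}{\log(1/\rho_j)}\right\rceil\right).$$

## 3 A Low-rank Instance with Separated Scales

Fix $L\ge2$ and put $\sigma=\kappa^{1/(2L)}$. For $2\le j\le L$, let $\mathcal H_j\subset\mathbb R^r$ be spanned by the first $h_j=\lfloor r/(128L)^{j-1}\rfloor$ coordinates, and let $\mathcal H_{L+1}=\{0\}$. Let $D$ be the diagonal matrix equal to $\sigma^{j-1}$ on $\mathcal H_j\ominus\mathcal H_{j+1}$ and to $1$ on $\mathcal H_2^\perp$. With independent normalized Gaussian matrices $F\in\mathbb R^{2m\times r}$ and $G\in\mathbb R^{2d\times r}$, set
$$X=FDG^\top,\qquad y=Fe_r . \tag{3.1}$$

Let $u^*=DF^\top\alpha^*$ and $\Lambda=(DF^\top FD)^{-1}$. Multiplying $\alpha^*+XX^\top\alpha^*=FDe_r$ by $\Lambda DF^\top$ gives
$$(\Lambda+G^\top G)u^*=b,\qquad w^*=Gu^*,\qquad\text{where } b=e_r . \tag{3.2}$$

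Here is the intuition for $L=2$. The system (3.2) is well conditioned, and the sketch determines $G^\top G$ up to an error of size $\sqrt{r/d}$. Solving it should therefore take $\log(1/\epsilon)/\log(d/r)$ successive probes of $G$.

However, $G$ can only be applied to vectors of the form $DF^\top a$. Such a vector lies almost inside $\mathcal H_2$ unless the leading block of $F^\top a$ has been cancelled to high accuracy. Since $F^\top F$ is known only up to $\sqrt{r/m}$, this cancellation takes $\log\sigma/\log(m/r)$ products. The proof shows that the cancellation must be repeated for every useful probe, and that the same obstruction recurs at every level of a longer chain.

## 4 Theoretical Analysis

For a given law of the sketches, let $T^*$ be the least cost at which a chain algorithm attains $\operatorname{err}\le\epsilon$ with probability $2/3$ on every input with $\operatorname{rank}(X)\le r$ and $1+\|X\|^2\le\kappa$. The sketches are independent of each other and of the input.

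### 4.1 The primal-dual sketch with Gaussian matrices

**Theorem 4.1.** *There are universal constants $C,c>0$ such that the following holds. Let $R$ and $\Pi$ have i.i.d. $\mathcal N(0,1/d)$ and $\mathcal N(0,1/m)$ entries. Suppose that*
$$r\ge C,\quad m,d\ge Cr,\quad n\ge2m,\quad p\ge2d,\quad\kappa\ge(\max\{m,d\}/r)^{8},\quad\epsilon\le(r/d)^{24}.$$
*Then*
$$T^*\asymp\min\left\{r,\ \frac{\log\kappa}{\log(m/r)}\cdot\frac{\log(1/\epsilon)}{\log(d/r)}\right\}.$$
*Moreover, there is one distribution of inputs on which every chain algorithm of cost at most $cT^*$ succeeds with probability at most $e^{-cr}$. The same holds for the mirror chain, with $(n,m)$ and $(p,d)$ exchanged.*

**Remark.**

- Take $m,d\asymp r$, $\kappa=\epsilon^{-\Theta(1)}$ and $r\ge\log^2(1/\epsilon)$. Then $T^*\asymp\log^2(1/\epsilon)$. So the count derived after Corollary 5.10 of Wang et al. (2016) is optimal in their own low-rank setting.
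- Their inner factor $\log(\kappa/\epsilon)$ can be reduced to $\log\kappa$ and no further. Warm starts, adaptive tolerances, recycled search directions and retuned regularization are all covered by the lower bound.
- The algorithm may not apply $\Pi$ on its own, and the proof needs this restriction. For rank-$r$ data, $X=(XR)(\Pi^\top XR)^+(\Pi^\top X)$, the identity behind two-sided low-rank approximation (Clarkson and Woodruff, 2009). The theorem makes no claim about methods that also use the fourth matrix $\Pi^\top X$.

### 4.2 Longer chains

In a *halving chain*, $n=2m$ and $p=2d$, and each $S_j$ is $\sqrt2$ times a uniformly random $2m_j\times m_j$ matrix with orthonormal columns. Here $m_1=d$, $m_2=m$, and the sizes $m_{j+2}=m_j/2$ are assumed to be integers. Put $\beta_j=d/r$ for odd $j$ and $\beta_j=m/r$ for even $j$.

**Theorem 4.2.** *For every $L\ge2$ there are constants $C,c>0$ such that the following holds. Suppose $r\ge C$, $m,d\ge Cr$, $\kappa\ge(\max\{m,d\}/r)^{4L}$ and $\epsilon\le(r/d)^{24}$. Then the halving chain of depth $L$ has*
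$$T^*\asymp_L\min\left\{r,\ \frac{\log(1/\epsilon)}{\log\beta_1}\prod_{j=2}^L\frac{\log\kappa}{\log\beta_j}\right\}.$$
*The last two assertions of Theorem 4.1 also hold.*

**Remark.** For $m,d\asymp_L r$ the bound is $\min\{r,(\log\kappa)^{L-1}\log(1/\epsilon)\}$, although every link has constant quality. If the $L$ sketches were all applied on the same side, their composition would be a single good sketch, and $O_L(\log(1/\epsilon))$ products would suffice. The extra logarithms are due to the alternation.

### 4.3 Sketches of low quality

Acceleration matters most when the sketches are poor. Corollary 5.11 of Wang et al. (2016) pays the square root of a preconditioned condition number in each loop. The next result shows that this product is necessary as well. Here nothing about the sketching matrices is hidden.

**Theorem 4.3.** *Let $\kappa_1,\kappa_2\ge8$, $\kappa\ge(16\kappa_1\kappa_2)^2$ and $\epsilon\le10^{-3}$. There are fixed matrices $R$ and $\Pi$, and a distribution of inputs, with the following properties. Every input has $1+\|X_j\|^2\le\kappa$ for $j=0,1,2$, and its two links have qualities $\kappa_1$ and $\kappa_2$. Every randomized algorithm that knows $y$, $R$, $\Pi$ and $\Pi^\top XR$, and makes at most*
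$$\bar T=\tfrac1{640}\sqrt{\kappa_1\kappa_2}\,\log\kappa\,\log(1/\epsilon)$$
*products with $X$ and $X^\top$, has $\operatorname{err}>\epsilon$ with probability at least $0.9$.*

**Remark.** Proposition 2.2 matches this bound, since $\rho_j\ge0.4$ and $\log(1/\rho_j)\ge2/\sqrt{\kappa_j}$. The instance has dimensions polynomial in $\bar T$. The matrix $\Pi$ is promised to be a good sketch of $XR$, which is all that the nested method needs. It is not promised to be a good sketch of $X$.

### 4.4 Comparison with the known guarantees

| Setting | Wang et al. (2016) | Optimal cost |
|---|---|---|
| Rank $r$, two sketches of size $\asymp r$ | $\log\frac\kappa\epsilon\,\log\frac1\epsilon$ | $\min\{r,\ \log\kappa\,\log\frac1\epsilon\}$ |
| Rank $r$, $L$ sketches of size $\asymp_L r$ | not considered | $\min\{r,\ (\log\kappa)^{L-1}\log\frac1\epsilon\}$ |
| Qualities $\kappa_1,\kappa_2$ | $\sqrt{\kappa_1\kappa_2}\,\log\frac\kappa\epsilon\,\log\frac1\epsilon$ | $\sqrt{\kappa_1\kappa_2}\,\log\kappa\,\log\frac1\epsilon$ |

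Table 1: Number of products for normalized data, up to constant factors, under the hypotheses of Theorems 4.1–4.3.

## 5 Conclusion and Discussion

We determined the cost of recovering a ridge regression solution through a chain of primal and dual sketches. The two formulations are algebraically equivalent, but each transfer of a preconditioner from one to the other multiplies the cost by $\log\kappa$.

Theorems 4.1 and 4.2 assume that the sketch sizes exceed the rank by a large constant factor, so they do not give the sharp dependence as $m/r$ or $d/r$ tends to one. Their constants deteriorate with $L$, which leaves chains of growing depth open. We also charge all products equally. It would be useful to know the full trade-off when products with smaller matrices are cheaper.

## A Appendix

We repeatedly use the following fact (Davidson and Szarek, 2001). If $k\ge l$, the singular values of a $k\times l$ standard Gaussian matrix lie in
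$$[\sqrt k-\sqrt l-s,\ \sqrt k+\sqrt l+s], \tag{A.1}$$
and each side fails with probability at most $e^{-s^2/2}$.

### A.1 Proof of Proposition 2.2

Write $N\approx_\delta H$ for $(1-\delta)H\preceq N\preceq(1+\delta)H$. Let $Z,K\succ0$, and suppose the spectrum of $ZK$ lies in a known interval with endpoint ratio $((1+\rho)/(1-\rho))^2$. Then $k$ steps of preconditioned Chebyshev iteration apply a fixed symmetric matrix $N\approx_{2\rho^k}K^{-1}$.

We construct $Z_j\approx_{\rho_j/2}\widetilde K_j^{-1}$ downwards from $Z_L=\widetilde K_L^{-1}$. Given $Z_j$, the matrix $Z_jK_j$ satisfies the hypothesis above with $\rho=3\rho_j/(2+\rho_j^2)\le\rho_j^{1/3}$. Hence $\lceil3\log(2/\delta)/\log(1/\rho_j)\rceil$ steps apply some $N_j\approx_\delta K_j^{-1}$.

For $j\ge2$ we have $K_j=I+Y^\top Y$ and $\widetilde K_{j-1}=I+YY^\top$, where $Y$ is $X_{j-1}$ or its transpose. Put $Z_{j-1}=I-YN_jY^\top$. The Woodbury identity gives $\|Z_{j-1}-\widetilde K_{j-1}^{-1}\|\le\delta$, so $\delta=\rho_{j-1}/(2\bar\kappa)$ suffices.

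For $j=1$ take $\delta=\epsilon$ and output $X^\top N_1y$, or $N_1X^\top y$ for the mirror chain. In both cases $\|\widehat w-w^*\|\le\epsilon\|y\|$. Multiplying the loop lengths gives the cost. $\square$

### A.2 Proof of Theorem 4.2

Constants in this proof may depend on $L$.

For the upper bound, let $U$ be a fixed orthonormal $r$-frame. Then $S_j^\top U$ has the law of $\sqrt2$ times the upper half of $\Xi(\Xi^\top\Xi)^{-1/2}$, where $\Xi$ is Gaussian. By (A.1), its singular values are $1\pm O(\beta_j^{-1/2})$ with probability $1-e^{-cr}$. So Proposition 2.2 applies with $\rho_j\asymp\beta_j^{-1/2}$ and $\bar\kappa=4^L\kappa$. Alternatively, $r$ random products find the range of $X$, and $r$ more determine $X$.

For the lower bound we use the instance (3.1). Consider an algorithm of cost $T\le cr$, and put $\tau=4T+9$. We choose $c$ small and $C$ large so that $(L+1)\tau+2\le h_L/(64L)$. We let the algorithm make two further products at the end, $X\widehat w$ and $X^\top(y-X\widehat w)$.

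**Step 1: the factors of the chain.** Since $S_1$ is known and $G$ is rotation invariant, we may take $S_1=\sqrt2[I;0]$. Write
$$G=[A_3/\sqrt2;\,A_1],\qquad A_2=F,\qquad A_{j+2}=S_j^\top A_j\quad(2\le j\le L).$$
Then $X=A_2D[A_3^\top/\sqrt2,\ A_1^\top]$. For $j\ge1$, the matrix $X_j$ is $A_{j+1}DA_{j+2}^\top$ or its transpose. We give the algorithm $D$, $A_{L+1}$ and $A_{L+2}$, which determine $X_L$.

Every product consists of at most two operations $a\mapsto A_iDA_{i'}^\top a$ with $|i-i'|=1$. Each operation is a *left query* $A_{i'}^\top a$ followed by a *right query* to $A_i$. The response $y$ is one more right query. There are thus at most $\tau$ queries.

For $2\le j\le L$, complete $S_j/\sqrt2$ to a Haar orthogonal matrix $O_j$, so that $A_j=O_j[A_{j+2}/\sqrt2;\,N_j]$. Put $N_1=A_1$. By rotation invariance, the matrices $O_j$, $N_j$, $A_{L+1}$ and $A_{L+2}$ are all independent. Each $N_j$ has $m_j$ rows and $\mathcal N(0,1/(2m_j))$ entries. Define
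$$\bar A_1=N_1,\qquad\bar A_j=[\bar A_{j+2}/\sqrt2;\,N_j]\quad(2\le j\le L),\qquad\bar A_j=A_j\quad(j>L).$$
We may therefore generate the instance as $A_j=Q_j\bar A_j$ for $j\le L$, with independent Haar matrices $Q_j$.

**Step 2: reduction to Gram matrices.** Append $\tau$ further independent Gaussian columns, of the same variance, to each of $N_1,\ldots,N_L,\bar A_{L+1},\bar A_{L+2}$, and hence to each $\bar A_j$. The algorithm does not see them. Regard $\mathbb R^r$ as a subspace of $\mathbb R^{r+\tau}$, and extend $D$ and $\Lambda$ by zero. Let $\mathcal E$ be spanned by $e_r$ and the new coordinates. Put $W_j=N_j^\top N_j$ and $\Gamma_j=\bar A_j^\top\bar A_j$, so that
$$\Gamma_1=W_1,\qquad\Gamma_j=W_j+\tfrac12\Gamma_{j+2}\quad(2\le j\le L). \tag{A.2}$$

A *step at level $i$* chooses a vector $z$ and reads $W_lz$ for all $l\in\{i,i+2,\ldots\}$ with $l\le L$. This determines $\Gamma_iz$. An object is *known at time $t$* if it is a function of the first $t$ steps, of $\bar A_{L+1}$ and $\bar A_{L+2}$, and of auxiliary independent randomness.

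Let $\mathcal Z_t^j$ be the span of the vectors on which $W_j$ has been read by time $t$, with $\mathcal Z^j_t=\mathcal Z^j_\tau$ for $t>\tau$. Note that $\mathcal Z_t^{j-2}\subset\mathcal Z_t^j$. Let
$$\mathbf Z_t^j=\mathcal Z_t^j\times\mathcal Z_t^{j-2}\times\cdots,$$
where the product runs over positive indices. We give tuples the norm $|\mathbf z|=\max_l\|z_l\|$. Define
$$\Phi_1=W_1+\tfrac12\Gamma_3+\Lambda,\qquad\Phi_j\mathbf z=\Gamma_jz_j+W_{j-2}z_{j-2}+W_{j-4}z_{j-4}+\cdots\quad(j\ge2).$$

**Lemma A.1.** *The algorithm can be simulated by $\tau$ steps, with the level and vector of step $t+1$ known at time $t$, in such a way that*
$$\mathcal Z_t^j\subset\mathcal E+D\,\Phi_{j+1}\mathbf Z_t^{j+1}\qquad\text{for all }j<L\text{ and all }t. \tag{A.3}$$

*Proof.* We sample each $Q_i$ lazily, as in Chewi et al. (2024) and Shamir (2026). At any time, $Q_i$ has been fixed on $\bar A_i\mathcal Y_i$ for some subspace $\mathcal Y_i\subset\mathcal Z_t^i$, and the map $z\mapsto Q_i\bar A_iz$ is known on $\mathcal Y_i$.

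For a right query $z$, take a step at level $i$ with $z$. From $\Gamma_iz$ we obtain the coefficients of the projection of $\bar A_iz$ onto $\bar A_i\mathcal Y_i$, and the length of the remainder. Let $Q_i$ send the direction of the remainder, if it is nonzero, to a fresh uniform unit vector orthogonal to $Q_i\bar A_i\mathcal Y_i$. Add $z$ to $\mathcal Y_i$.

For a left query $a$, let $a_\perp$ be its component orthogonal to $Q_i\bar A_i\mathcal Y_i$. If $a_\perp\ne0$, take a step at level $i$ with a new coordinate vector $e$ that has not been used at any level. Let $Q_i$ send the normalized component of $\bar A_ie$ orthogonal to $\bar A_i\mathcal Y_i$ to $a_\perp/\|a_\perp\|$. Add $e$ to $\mathcal Y_i$.

The column $\bar A_ie$ is a spherical Gaussian vector. It is independent of the original columns, of the previously used columns, and of the algorithm's history. So $Q_i^\top a_\perp$ has the correct conditional law. Now $a=Q_i\bar A_iz$ for a known $z\in\mathcal Y_i$, and the answer $A_i^\top a$ consists of the first $r$ entries of $\Gamma_iz$.

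A vector enters $\mathcal Z^j$ through a step at a level $i\le j$ of the same parity. It either lies in $\mathcal E$ or equals $D\Gamma_{i'}z$, where $i'=i\pm1\le j+1\le L$ and $z\in\mathcal Z_t^{i'}$. By (A.2) and the nesting of the spaces, $\Gamma_{i'}z\in\Phi_{j+1}\mathbf Z_t^{j+1}$. This proves (A.3). $\square$

By (A.1), the following holds with probability $1-e^{-cr}$: all singular values of $\bar A_2,\ldots,\bar A_{L+2}$ and of $[\bar A_3/\sqrt2;\bar A_1]$ lie in $[1/2,2]$. On this event $\|\Lambda\|\le4$, and
$$\|\Phi_1\|\le8,\quad\|\Phi_j\|\le B:=4L,\quad\|y\|\le3,\quad\|u^*\|\ge\tfrac1{32},\quad1+\|X\|^2\le1+16\sigma^{2L-2}\le\kappa . \tag{A.4}$$

**Step 3: unexplored directions cannot be cancelled.** The conditioning in the next lemma follows Braverman et al. (2020).

**Lemma A.2.** *Let $N$ have $\nu$ rows and i.i.d. $\mathcal N(0,1/(2\nu))$ entries. Suppose $W=N^\top N$ is read on adaptively chosen vectors spanning $\mathcal Z$. Let $\mathcal L\supset\mathcal Z$, $\mathcal V$ and $\mathcal H$ be subspaces determined by the readings, with $\dim\mathcal H=h\le\nu$ and $\dim\mathcal L,\dim\mathcal V\le h/32$. With probability at least $1-2e^{-h/64}$,*
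$$\|P_{\mathcal H}(Wz+v)\|\ge\tfrac1{16}\sqrt{h/\nu}\ \operatorname{dist}(z,\mathcal Z)\qquad\text{for all }z\in\mathcal L,\ v\in\mathcal V.$$

*Proof.* For each query $z$, reveal $Nz$ and then $N^\top(Nz)$. These are adaptively chosen linear functionals of $N$. Conditionally on them, $N'=P_{(N\mathcal Z)^\perp}NP_{\mathcal Z^\perp}$ is an i.i.d. Gaussian map from $\mathcal Z^\perp$ to $(N\mathcal Z)^\perp$. Moreover $W=W_0+N'^\top N'$, where $W_0=N^\top P_{N\mathcal Z}N$ has been revealed.

Let $\mathcal T=\mathcal H\cap(\mathcal L+W_0\mathcal L+\mathcal V)^\perp$, which has dimension at least $h/2$. Let $\mathcal L'=\mathcal L\ominus\mathcal Z$. For $z\in\mathcal L$ and $v\in\mathcal V$,
$$P_{\mathcal T}(Wz+v)=(N'P_{\mathcal T})^\top N'P_{\mathcal L'}z .$$
The spaces $\mathcal T$ and $\mathcal L'$ are orthogonal subspaces of $\mathcal Z^\perp$, so the restrictions of $N'$ to them are independent.

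The restriction to $\mathcal L'$ has at least $\nu/2$ rows and at most $\nu/32$ columns. By (A.1), its least singular value is at least $1/4$, except with probability $e^{-\nu/64}$. Given this restriction, $(N'P_{\mathcal T})^\top$ acts on $N'\mathcal L'$ as a Gaussian matrix with at least $h/2$ rows and at most $h/32$ columns. Its least singular value is at least $\frac14\sqrt{h/\nu}$, except with probability $e^{-h/64}$. $\square$

Let $\mathcal H_1=\mathbb R^r\cap b^\perp$ and $h_1=r-1$. Write $P_j=P_{\mathcal H_j}$ and $\theta_j=\frac1{16}\sqrt{h_L/(r\beta_j)}\asymp\beta_j^{-1/2}$.

Suppose $\mathcal L\supset\mathcal Z_t^j$ is known at time $t$ and $\dim\mathcal L\le h_j/(32L)$. Then, with probability at least $1-2Le^{-h_j/64}$,
$$\|P_j\Phi_j\mathbf z\|\ge\theta_j\operatorname{dist}(\mathbf z,\mathbf Z_t^j)\qquad\text{for every tuple }\mathbf z\text{ with entries in }\mathcal L. \tag{A.5}$$
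To see this, fix $l\in\{j,j-2,\ldots\}$. Condition on the auxiliary randomness and on all Gaussian blocks except $N_l$. Then $\Phi_j\mathbf z=W_lz_l+v$, where $v$ lies in the sum $\mathcal V$ of at most $L$ images of $\mathcal L$ under fixed matrices. Lemma A.2 applies with $\nu=m_l\le r\beta_j$, and a union bound over $l$ gives (A.5).

We use (A.5) for all $t\le\tau$ with the spaces
$$\mathcal L_t^L=\mathcal Z_{t+1}^L,\qquad\mathcal L_t^j=\mathcal E+\mathcal H_{j+1}+D\,\Phi_{j+1}\mathbf Z_t^{j+1}\quad(j<L).$$
Each is known at time $t$ and, by (A.3), contains $\mathcal Z_t^j$. Its dimension is at most $\dim\mathcal H_{j+1}+(L+1)\tau+1\le h_j/(32L)$. From now on we assume (A.4) and all these instances of (A.5). After decreasing $c$, they hold together with probability $1-e^{-cr}$.

**Step 4: each level slows down the next.** Define
$$k_j=\left\lfloor\frac{\log\sigma}{2\log\beta_j}\right\rfloor\ge1,\qquad\omega_L=1,\qquad\omega_{j-1}=k_j\omega_j .$$

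**Lemma A.3.** *For all $j\le L$, $t\ge0$, $k\ge0$ and $\mathbf z\in\mathbf Z^j_{t+k\omega_j}$,*
$$\operatorname{dist}(\mathbf z,\mathbf Z_t^j)\le\beta_j^k\,\|P_j\Phi_j\mathbf z\| . \tag{A.6}$$

*Proof.* Put $\eta=B/\sqrt\sigma$, so that $\eta\le B/\beta_j$ for every $j$. We prove (A.6) by downward induction on $j$, together with
$$\operatorname{dist}(z,\mathcal L_t^j)\le\eta\|z\|\qquad\text{for all }z\in\mathcal Z^j_{t+\omega_j}. \tag{A.7}$$
For $j=L$, (A.7) holds by definition.

*(A.7) at level $j$ implies (A.6) at level $j$.* The case $k=0$ is trivial. For $k\ge1$, put $s=t+(k-1)\omega_j$ and $g=\|P_j\Phi_j\mathbf z\|$. Write $\mathbf z=\mathbf z'+\mathbf z''$, where $\mathbf z'$ is the entrywise projection onto $\mathbf Z_s^j$.

The entries of $\mathbf z'$ lie in $\mathcal L_s^j$, and those of $\mathbf z''$ lie in $\mathcal Z^j_{s+\omega_j}$. By (A.7), $\mathbf z$ is within $\eta|\mathbf z''|$ of a tuple with entries in $\mathcal L_s^j$. Applying (A.5) to that tuple gives, for $C$ large,
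$$g\ge\big(\theta_j(1-\eta)-B\eta\big)|\mathbf z''|\ge\tfrac12\theta_j|\mathbf z''| .$$
Hence $\|P_j\Phi_j\mathbf z'\|\le(1+2B/\theta_j)g$. Induction on $k$ now gives
$$\operatorname{dist}(\mathbf z,\mathbf Z_t^j)\le\frac{2g}{\theta_j}+\beta_j^{k-1}\Big(1+\frac{2B}{\theta_j}\Big)g\le\beta_j^kg, \tag{A.8}$$
because $1+(2B+2)/\theta_j\le\beta_j$ for $C$ large.

*(A.6) at level $j\ge2$ implies (A.7) at level $j-1$.* Let $z\in\mathcal Z^{j-1}_{t+\omega_{j-1}}$. By (A.3), $z=z_0+D\Phi_j\mathbf z$ with $z_0\in\mathcal E$ and $\mathbf z\in\mathbf Z^j_{t+k_j\omega_j}$. We have $\mathcal E\perp\mathcal H_j$, $D\succeq\sigma^{j-1}I$ on $\mathcal H_j$, and $\beta_j^{k_j}\le\sqrt\sigma$. Therefore
$$\operatorname{dist}(\mathbf z,\mathbf Z_t^j)\le\sqrt\sigma\,\|P_j\Phi_j\mathbf z\|\le\sigma^{3/2-j}\|z\| .$$
The space $\mathcal L_t^{j-1}$ contains $\mathcal E$, $\mathcal H_j$ and $D\Phi_j\mathbf Z_t^j$. Since $\|(I-P_j)D\|\le\sigma^{j-2}$,
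$$\operatorname{dist}(z,\mathcal L_t^{j-1})\le\sigma^{j-2}B\operatorname{dist}(\mathbf z,\mathbf Z_t^j)\le\eta\|z\| .\qquad\square$$

**Step 5: the error of the output.** Let $\widehat w_a$ consist of the first $d$ entries of $\widehat w$, and put
$$u'=\sqrt2(A_3^\top A_3)^{-1}A_3^\top\widehat w_a,\qquad u''=DA_2^\top(y-X\widehat w).$$
Since $w^*=Gu^*$, we have $\|u'-u^*\|\le3\|\widehat w-w^*\|$. Since $u^*=DA_2^\top\alpha^*$, we have $\operatorname{dist}(u^*,u''+\mathcal H_2)\le2\|X(\widehat w-w^*)\|$. So the space
$$\mathcal L=\mathcal Z_\tau^1+\mathcal H_2+\operatorname{span}(u',u'')$$
contains a vector $z$ with $\|z-u^*\|\le\delta:=9\operatorname{err}(\widehat w)$.

The two final products include the left queries $A_3^\top\widehat w_a$ and $A_2^\top(y-X\widehat w)$. Hence $\mathcal L$ depends on $N_1$ only through the readings. Its dimension is at most $h_1/(32L)$. So (A.5) holds for $\mathcal L$, with $j=1$ and $t=\tau$, except with probability $e^{-cr}$.

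By (3.2), $P_1\Phi_1u^*=0$, so $g:=\|P_1\Phi_1z\|\le8\delta$. By (A.5), $\operatorname{dist}(z,\mathcal Z_\tau^1)\le g/\theta_1$. Apply Lemma A.3 to the projection of $z$ onto $\mathcal Z_\tau^1$, with $t=0$ and $k=\lceil\tau/\omega_1\rceil$. As $\mathcal Z_0^1=\{0\}$, the computation (A.8) gives $\|z\|\le\beta_1^{k+1}g$. Thus
$$\tfrac1{32}\le\|u^*\|\le\delta+8\beta_1^{k+1}\delta,\qquad\text{and so}\qquad\operatorname{err}(\widehat w)>\beta_1^{-(\tau/\omega_1+3)}$$
for $C$ large.

Let $\ell=\log(1/\epsilon)/\log\beta_1\ge24$. If $T\le\omega_1\ell/8$, then $\tau/\omega_1+3\le\ell/2+12\le\ell$, and hence $\operatorname{err}(\widehat w)>\epsilon$. Finally,
$$\omega_1=\prod_{j=2}^Lk_j\ge\prod_{j=2}^L\frac{\log\kappa}{8L\log\beta_j}.$$
Conditioning the input on $1+\|X\|^2\le\kappa$ keeps it independent of the sketches, and at most doubles the success probability. This proves the lower bound.

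For the mirror chain, use the data matrix $GDF^\top$ and the response $[\sqrt2A_3e_r;0]$. Then $u^*=DF^\top w^*$ solves the system in (3.2) with $b=A_3^\top A_3e_r$, and the optimal predictions are $Gu^*$. The vector $b$ does not depend on $N_1$, and (A.4) still holds. In Step 5, form $u''$ from $\widehat w$ and $u'$ from its predictions. The rest of the proof is unchanged. $\square$

### A.3 Proof of Theorem 4.1

The upper bound follows from (A.1) and Proposition 2.2 as before.

For the lower bound, pad the instance for $L=2$ with zeros to size $n\times p$. The first $2d$ rows of $R$ have the law of $S_1T_1$, and the first $2m$ rows of $\Pi$ have the law of $S_2T_2$. Here $S_1,S_2$ are halving sketches and $T_1,T_2$ are independent square matrices.

An algorithm for the halving chain can draw $T_1$, $T_2$ and the remaining rows of $R$ itself. It can then simulate any algorithm for the Gaussian chain at the same cost. Deleting the padded coordinates of the output does not increase its error, so Theorem 4.2 applies. $\square$

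### A.4 Proof of Theorem 4.3

We first prove a bound for polynomials and then hide the instance by random rotations. This strategy comes from Chewi et al. (2024), Dereziński et al. (2026) and Shamir (2026). Here the algorithm has two operators, so the polynomials are bivariate.

In this proof $\sigma^2=\kappa/4$ and $\tau=\lfloor\bar T\rfloor+1$. The hypotheses give $\bar T>1$, so $\tau<2\bar T$. Call a pair $(\phi,x)$ *high* if $\phi\in[1/\kappa_2,1]$ and $x=\sigma^2\phi\gamma$ with $\gamma\in[1,2]$. Call it *low* if $\phi=0$ and $x\in[1,\kappa_1-1]$. In both cases $x\ge1$. Put
$$f(\phi,x)=(1+\sigma^2\phi/2+x)^{-1}.$$

**Lemma A.4.** *There is a probability measure $\mu$ on a finite set $\Omega$ of high and low pairs such that $\|q-f\|_{L^2(\mu)}>2\epsilon$ for every polynomial $q$ of total degree at most $\tau$.*

*Proof.* We use three classical facts (Achieser, 1956).

1. The best uniform error of degree $J$ for $1/v$ on $[a,b]\subset(0,\infty)$ is $\frac12(\frac1a-\frac1b)\big(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\big)^J$. The error function equioscillates at $J+2$ points.
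2. A polynomial of degree $\tau$ bounded by $1$ on $[a,b]$ is bounded by $e^{\tau\omega}$ on the complex ellipse $|v-a|+|v-b|\le(b-a)\cosh\omega$.
3. A polynomial of degree $j$ bounded by $1$ on $[1,2]$ has leading coefficient at most $4^j$ in absolute value.

Let $J=\lfloor\frac18\sqrt{\kappa_1}\log(1/\epsilon)\rfloor$. By Fact 1 on $[2,\kappa_1]$, the best error of degree $J$ for $f(0,x)=1/(1+x)$ is at least $\frac3{16}e^{-4J/\sqrt{\kappa_1}}\ge\frac3{16}\sqrt\epsilon\ge4\epsilon$.

Let $\mu_{\rm lo}$ weight the equioscillation points in proportion to the absolute values of their divided-difference coefficients. These coefficients alternate in sign and annihilate polynomials of degree $J$. So every such polynomial has error at least $4\epsilon$ in $L^1(\mu_{\rm lo})$, and hence in $L^2(\mu_{\rm lo})$.

Let $\mu_{\rm hi}$ be uniform on the product grid of $\tau+1$ Chebyshev nodes in each of $\phi$ and $\gamma$. Put $\mu=(\mu_{\rm lo}+\mu_{\rm hi})/2$.

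Suppose $\|q-f\|_{L^2(\mu)}\le2\epsilon$. Then the error is at most $3\epsilon$ under each of $\mu_{\rm lo}$ and $\mu_{\rm hi}$. The polynomial $\tilde q(\phi,\gamma)=q(\phi,\sigma^2\phi\gamma)$ has degree at most $\tau$ in each variable. Since $f\le1/2$, its $L^2$ norm on the grid is at most $1$. Discrete Chebyshev orthogonality and Cauchy–Schwarz give $|\tilde q|\le2\tau+1$ on $[1/\kappa_2,1]\times[1,2]$.

The disc $|\phi|\le1/\kappa_2$ lies in the ellipse of Fact 2 with $\cosh\omega=(\kappa_2+3)/(\kappa_2-1)$, and this $\omega$ is at most $4/\sqrt{\kappa_2}$. On that disc, for every $\gamma\in[1,2]$,
$$|\tilde q|\le M:=(2\tau+1)e^{4\tau/\sqrt{\kappa_2}} .$$

Write $q(0,x)=\sum_jq_jx^j$. The coefficient of $\phi^j$ in $\tilde q$ is a polynomial in $\gamma$ of degree at most $j$, and its $\gamma^j$ coefficient is $\sigma^{2j}q_j$. By Cauchy's estimate this polynomial is bounded by $M\kappa_2^j$ on $[1,2]$. Fact 3 then gives, for $0\le x\le\kappa_1$,
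$$|q_jx^j|\le M(4\kappa_1\kappa_2/\sigma^2)^j\le M\kappa^{-j/2}.$$
Truncating $q(0,x)$ at degree $J$ shows that $4\epsilon\le3\epsilon+2M\kappa^{-(J+1)/2}$. With $A=\frac1{16}\sqrt{\kappa_1}\log\kappa\log(1/\epsilon)$, this implies
$$\log(6\tau)+4\tau/\sqrt{\kappa_2}\ge A-\log(1/\epsilon).$$

The hypotheses give $\log(1/\epsilon)\le A/2$ and $\log(6\sqrt{\kappa_2})\le\frac14\log\kappa\le A/4$. Also $\log(\tau/\sqrt{\kappa_2})\le\tau/\sqrt{\kappa_2}$. Hence $5\tau/\sqrt{\kappa_2}\ge A/4$. This says $\tau\ge2\bar T$, a contradiction. $\square$

**The instance.** Let $s=|\Omega|$ and $N=40\tau s$. Let $V_0=V_2=\mathbb R^\Omega$, and let $V_1$ be the coordinate subspace of high pairs. Define $Y_0:V_1\to V_0$ as multiplication by $\sigma\sqrt\phi$, and $Z_0:V_2\to V_0$ as multiplication by $\sqrt x$. With independent Haar matrices $Q_i$ on $V_i\otimes\mathbb R^N$, put
$$Y=Q_0(Y_0\otimes I)Q_1^\top,\qquad Z=Q_0(Z_0\otimes I)Q_2^\top,\qquad y'=Q_0(\sqrt\mu\otimes e_1),$$
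$$X=\begin{pmatrix}I&0\\Y&Z\end{pmatrix},\qquad y=[0;y'],\qquad R=[I;0],\qquad\Pi=\sqrt{1+\sigma^2}\,[I;0].$$
Then $\|y\|=1$, and $\Pi^\top XR=\sqrt{1+\sigma^2}\,I$ is deterministic. Also $1+\|X_j\|^2\le2+3\sigma^2\le\kappa$.

We have $K_2=2I+Y^\top Y$ and $\widetilde K_2=(2+\sigma^2)I$, so the second link has spectrum in $[1/\kappa_2,1]$. The lower right block of $\widetilde K_1^{-1}$ is $(I+YY^\top/2)^{-1}$, and $x/(1+\sigma^2\phi/2)\le\kappa_1-1$ on $\Omega$. So the first link has spectrum in $[1,\kappa_1]$.

By a Schur complement, the second block of $\alpha^*$ is
$$(I+YY^\top/2+ZZ^\top)^{-1}y'=Q_0(f\sqrt\mu\otimes e_1).$$
The second block of $w^*$ is therefore $Q_2(\sqrt x f\sqrt\mu\otimes e_1)$.

**Reduction to polynomials.** Fix the algorithm's randomness and add the product $X\widehat w$. The algorithm then makes at most $2\tau$ queries to $Y,Y^\top,Z,Z^\top$. Let $\mathcal K_t^i\subset V_i$ be spanned by the vectors obtained from $\sqrt\mu$ by at most $t$ applications of $Y_0,Y_0^\top,Z_0,Z_0^\top$.

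We maintain a subspace $\mathcal S\subset\mathbb R^N$, initially zero. After $t$ queries we reveal each $Q_i$ on
$$E^i=\mathcal K_t^i\otimes e_1+V_i\otimes\mathcal S .$$
Conditionally, the $Q_i$ are independent and uniform among the orthogonal extensions of what has been revealed. We view elements of $V_i\otimes\mathbb R^N$ as matrices with $N$ columns. Put $\psi=P_{\mathcal S^\perp}e_1$ and $\hat\psi=\psi/\|\psi\|$.

When a query $v\in V_i\otimes\mathbb R^N$ arrives, we first reveal $Q_i^\top v$. Its component orthogonal to $E^i$, if nonzero, has the direction of a standard Gaussian element $\Xi$ of $(E^i)^\perp$. We add the row space of $\Xi$ to $\mathcal S$, increase $t$, and reveal the rotations on the enlarged spaces. The query and its answer now lie in the revealed spaces, so the answer is determined.

We can write $\Xi=g\hat\psi^\top+\Xi'$. Here $g$ is standard Gaussian in $(\mathcal K_t^i)^\perp$, and $\Xi'$ is independent of $g$, with independent standard Gaussian rows orthogonal to $\mathcal S$ and $e_1$. The update lowers $\|\psi\|^2$ by
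$$\|\psi\|^2\,g^\top(gg^\top+\Xi'\Xi'^\top)^{-1}g\le g^\top(\Xi'\Xi'^\top)^{-1}g,$$
and it leaves $\psi\ne0$ almost surely. By the formula for the mean of an inverse Wishart matrix, the right side has expectation at most $s/(N-2\tau s-2)$. Summing over the queries gives $\mathbb E(1-\|\psi\|^2)\le1/17$ at the end. By Markov's inequality, $\|\psi\|\ge1/2$ with probability at least $0.9$.

Every $U\in E^i$ satisfies $U\hat\psi\in\mathcal K_{2\tau}^i$, while $(v_0\otimes e_1)\hat\psi=\|\psi\|v_0$. On the event above, therefore,
$$\|U-v_0\otimes e_1\|_F\ge\tfrac12\operatorname{dist}(v_0,\mathcal K_{2\tau}^i)\qquad\text{for all }U\in E^i,\ v_0\in V_i .$$

The second blocks of $y-X\widehat w$ and $\widehat w$ lie in $Q_0E^0$ and $Q_2E^2$, respectively. Elements of $\mathcal K^0_{2\tau}$ and $\mathcal K^2_{2\tau}$ have the forms $q\sqrt\mu$ and $\sqrt x\,q\sqrt\mu$, with $q$ of total degree at most $\tau$. Since $x\ge1$, both $\|X(\widehat w-w^*)\|$ and $\|\widehat w-w^*\|$ are at least $\frac12\min_q\|q-f\|_{L^2(\mu)}$. By Lemma A.4 this exceeds $\epsilon$. $\square$
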